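# Lyapunov stability of a hinged body with two frictional contacts: an example with a Cantor set of stability transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frictional equilibrium is finite-time Lyapunov stable if every small perturbation dies out quickly and close to where it started. For a planar rigid body on two contacts with inelastic impacts, Várkonyi and Or reduced this property to two scalar maps. Their tests decided every persistent equilibrium in their computations. This paper exhibits an obstruction to extending that classification by even one hinge. We construct a planar two-link body with one contact on each link, under the same friction and impact laws. Along a straight segment of constant loads, its equilibrium is persistent and free of Painlevé paradoxes. Under the zero-order dynamics, stable and unstable load intervals accumulate at every point of a Cantor set in this segment. The shortest growing cycle of impacts can be arbitrarily long, and uncountably many loads fail to be stable although every periodic cycle decays. The alternation of stable and unstable intervals also holds for the full nonlinear equations. Hence no finite system of polynomial inequalities describes the stable loads.

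## 1 Introduction

A mechanism resting on frictional supports should return to rest after a small disturbance. Static force balance does not guarantee this. Arbitrarily small perturbations can open a contact, and the collisions that follow may draw energy from the external load.

Two ways of losing stability are well known. The work [3] showed that an equilibrium is unstable if it is *ambiguous*, meaning that a moving contact mode is also consistent at zero velocity. The work [4] found unambiguous equilibria that are destabilized by *reverse chatter* [5], a sequence of impacts of growing size.

Várkonyi and Or [1] studied a planar rigid body on two contacts with inelastic impacts, and reduced its zero-order dynamics to a scalar return map and a scalar growth map. A fixed point with growth above one proves instability. A suitable finite partition proves stability of a *persistent* equilibrium. Their computations produced no persistent equilibrium that escaped both tests, and they proposed an extension to multibody systems. The work [2] relaxed persistence and tested the predictions experimentally. For multibody systems, the works [6,7] give sufficient conditions based on sums of squares.

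Limits on stability criteria are known in other settings. Arnold [8] proved that stability of vector fields is algebraically unsolvable, and Korda [9] recently proved undecidability for polynomial fields. For switched linear systems, the stable set is not semialgebraic [10] and the maximal growth need not be periodic [11]. Closest in spirit are two works of Simpson. The first [12] relates stability of homogeneous piecewise-linear maps to ergodic averages of a possibly chaotic angular map. The second [13] gives numerical evidence of chaotic convergence in a Filippov system. These results do not directly apply to contact mechanics, where the coefficients are constrained by a symmetric mass matrix and by Coulomb's law.

The goal of this paper is to show that stability admits no finite algebraic description for two links and two contacts. Our example keeps the contact laws and the Poincaré section of [1], and its dynamics still reduces to two scalar maps. However, its return map has a fold. Along a suitable line of loads, every periodic cycle of impacts grows faster for as long as it exists, while the most dangerous cycles keep disappearing at the fold. These two effects reverse stability on arbitrarily fine scales.

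The one-dimensional analysis uses known ideas, each proved here in the form needed. They are maximal ergodic averages [14], studied for unimodal maps in [15], the closing of orbits of mixing interval maps [16], the subordination principle [17], and parameter expansion along the turning orbit of tent maps [18].

Section 2 defines the mechanism. Section 3 treats contact modes and impacts, and Section 4 reduces the Poincaré map. Section 5 contains the main results, and Section 6 discusses their limitations. The lemmas are proved in the Appendix.

## 2 Problem statement

The mechanism consists of a planar body and a bar, hinged to the body at the bar's center of mass. Let $\varepsilon>0$ be small. The bar has mass and moment of inertia $\varepsilon^3$. With the bar's mass lumped at the hinge, the body has mass $1$, center of mass at the origin, and moment of inertia $\varepsilon^2$.

Foot 1 is a point of the body and foot 2 is the tip of the bar. Foot $i$ rests at $\mathbf p_i$ on a short straight support with normal $\mathbf n_i$, tangent $\mathbf t_i$ and friction coefficient $\mu_i$. With $\mathbf h$ denoting the hinge, the data are

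$$\mathbf n_1=(0,1),\quad \mathbf t_1=(1,0),\quad \mathbf p_1=(-\tfrac6{11}\varepsilon^2,-1),\quad \mu_1=\tfrac{44}{27},$$

$$\mathbf n_2=\tfrac1{10}(3,-1),\quad \mathbf t_2=\tfrac1{10}(1,3),\quad \mathbf p_2=\mathbf h-10\mathbf n_2,\quad \mu_2=\tfrac{77}{79},$$

$$\mathbf h=(1,-\tfrac13)+\varepsilon^2(\tfrac3{10},\tfrac9{10}).$$

It is convenient not to normalize $\mathbf n_2$ and $\mathbf t_2$.

Let $z_i,x_i$ be the scalar products of the displacement of foot $i$ with $\mathbf n_i,\mathbf t_i$, and put $\mathbf q=(z_1,x_1,z_2,x_2)$. The contact force at foot $i$ is $f_i^n\mathbf n_i+f_i^t\mathbf t_i$. We write $\mathbf f_i=(f_i^n,f_i^t)$ and $\mathbf f=(\mathbf f_1,\mathbf f_2)$. The load consists of a constant force at the center of mass and a constant torque on each link.

The *zero-order dynamics* (ZOD) of [1] freezes the equations of motion at $\mathbf q=\dot{\mathbf q}=0$:

$$\ddot{\mathbf q}=W(\mathbf f-\mathbf f^*),\qquad W=\mathsf J\mathsf J^T,\qquad 
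\mathsf J=\begin{pmatrix}0&1&-\frac{6\varepsilon}{11}&0\\ 1&0&\frac1\varepsilon&0\\ \frac3{10}&-\frac1{10}&-\frac{3\varepsilon}{10}&0\\ \frac1{10}&\frac3{10}&\frac1{3\varepsilon}&-\varepsilon^{-3/2}\end{pmatrix}. \tag{1}$$

Here $\mathsf J$ is the contact Jacobian in coordinates with unit mass matrix. It is invertible, so the loads are linearly parametrized by their equilibrium reactions $\mathbf f^*$.

The contacts are unilateral and obey Coulomb's law. An impact changes the velocity by $W\hat{\mathbf f}$, and at each closed contact it satisfies

$$0\le \hat f_i^n\perp\dot z_i^+\ge0,\qquad \hat f_i^t\in-\mu_i\hat f_i^n\,\mathrm{sgn}(\dot x_i^+),$$

where $\mathrm{sgn}(0)=[-1,1]$. This impact problem always has a solution [19]. If it has several, we allow any of them. As in [1], motions are continued in consistent contact modes and through the limits of Zeno sequences. Impacts do not accumulate backward in time.

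Put $\Delta=\max_i\{\sqrt{z_i},\sqrt{|x_i|},|\dot z_i|,|\dot x_i|\}$. The first two definitions follow [1].

**Definition 1.** The equilibrium is *finite-time Lyapunov stable* (FTLS) if, for every $\delta>0$, all motions with sufficiently small $\Delta(0)$ keep $\Delta<\delta$ and come to rest before time $\delta$.

**Definition 2.** The equilibrium is *persistent* if the following hold.

1. Rest is the only consistent mode at zero velocity.
2. In each mode with one slipping and one free foot, either the normal force is negative or the free foot accelerates toward its support.
3. Each mode with two slipping feet has positive normal forces.

We use the Poincaré section
$$\mathcal S=\{z_1=z_2=\dot z_1=0,\ \dot z_2<0\}.$$

**Definition 3.** A motion from $\mathcal S$ is a *periodic chatter* of period $n$ if its $n$th return multiplies $\dot{\mathbf q}$ by a scalar $\Gamma>0$. It *grows* if $\Gamma>1$ and *decays* if $\Gamma<1$.

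Contact forces do no positive work. An impact changes the kinetic energy by $\dot{\mathbf q}^+\!\cdot\hat{\mathbf f}-\frac12\hat{\mathbf f}^TW\hat{\mathbf f}\le0$. The square root of the kinetic energy therefore grows at most linearly in time, and

$$\Delta(t)\le C(\Delta(0)+t). \tag{2}$$

To prove FTLS, it thus suffices to bound the stopping time by $C\Delta(0)$. Constants in such mechanical estimates may depend on the mechanism and the load.

## 3 Contact dynamics and inelastic impacts

### 3.1 A normal form

Split $W$ into $2\times2$ blocks $W_{ij}$, and let the subscript $z$ denote a normal component. We describe the forces by their effects on the normal accelerations:

$$\lambda_1=(W_{11}\mathbf f_1)_z,\quad m_1=-(W_{21}\mathbf f_1)_z,\quad \lambda_2=(W_{22}\mathbf f_2)_z,\quad m_2=(W_{12}\mathbf f_2)_z .$$

With $\mathbf v_i=(\dot z_i,\dot x_i)$, define

$$P=(\mathbf v_1-W_{12}W_{22}^{-1}\mathbf v_2)_z,\qquad Q=-(\mathbf v_2-W_{21}W_{11}^{-1}\mathbf v_1)_z,$$

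$$\sigma_1=-\dot z_2-Q,\qquad \sigma_2=\dot z_1-P.$$

Thus $P$ is the normal velocity that foot 1 would have if an impulse at foot 2 stopped foot 2.

**Lemma 1.** *For small $\varepsilon$, the variable $\sigma_i$ has the sign of $\dot x_i$ whenever $\dot z_i=0$. The friction cones are*

$$\ell_-\lambda_1\le m_1\le\ell_+\lambda_1,\qquad L_-\lambda_2\le m_2\le L_+\lambda_2 .$$

*The lower bound is attained if $\sigma_i>0$, and the upper bound if $\sigma_i<0$. Moreover,*

$$\dot P=\alpha_1(\lambda_1-\lambda_1^*)-\alpha_2(m_1-m_1^*),\qquad \dot Q=-\beta_1(\lambda_2-\lambda_2^*)-\beta_2(m_2-m_2^*).$$

*The constants do not depend on the load. As $\varepsilon\to0$,*

$$(\alpha_1,\alpha_2,\beta_1,\beta_2)\to(1,1,2,\tfrac{11}{10}),\qquad (\ell_-,\ell_+,L_-,L_+)\to(\tfrac9{170},\tfrac9{10},-\tfrac{85}{78},6).$$

### 3.2 A plane of loads

Fix a second small number $g>0$. For $\theta=(u,c)$ in a small closed square $U$ centered at the origin, choose

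$$\lambda_1^*=\tfrac12\bigl(1+(7-c)g\bigr),\quad m_2^*=1-\lambda_1^*,\quad \lambda_2^*=\tfrac16-\tfrac u2,\quad m_1^*=\lambda_2^*+g. \tag{3}$$

The physical load is affine in $\theta$, and the reactions lie strictly inside the cones. The dynamics becomes

$$\begin{aligned}\ddot z_1&=-1+\lambda_1+m_2,&\qquad \dot P&=\alpha_1\lambda_1-\alpha_2m_1-p,\\ \ddot z_2&=g+\lambda_2-m_1,&\dot Q&=s-\beta_1\lambda_2-\beta_2m_2,\end{aligned} \tag{4}$$

with $p\approx\frac13$ and $s\approx\frac{53}{60}$. Impacts obey (4) without the constant terms.

Here and below, $\approx$ and $o(1)$ denote errors that tend to zero with $\varepsilon$, $g$ and the size of $U$. All statements assume that these three quantities are sufficiently small.

### 3.3 Contact modes and impacts

Call foot $i$ *free* if $z_i>0$ or $\dot z_i>0$. A *double-contact state* has $z_i=\dot z_i=0$ for both feet.

**Lemma 2.** *The equilibrium is persistent. Under the ZOD, forces and accelerations are uniquely determined in every admissible state, so no Painlevé paradox occurs. In addition:*

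*(a) While foot 1 is free, both contact forces vanish.*

*(b) While only foot 1 is in contact, $\lambda_1=1$ and $\ddot z_2\le g-\ell_-<0$. Slip of foot 1 decelerates and cannot restart.*

*(c) From a double-contact state the mechanism stops within time $C\Delta$.*

*(d) Consider a state in $\mathcal S$, and put $w=-\dot z_2$. If $P\le0$, every outcome of the impact is a double-contact state. If $P>0$, the outcome is unique, only foot 2 receives an impulse, and*

$$\dot z_2^+=0,\qquad \dot z_1^+=v:=\min(P,L_+w). \tag{5}$$

For $P>0$, a *cycle* from $\mathcal S$ to $\mathcal S$ therefore consists of an impact at foot 2, free flight, an impact at foot 1, and support on foot 1.

## 4 Reduction of the Poincaré map

### 4.1 The two scalar maps

Put

$$\kappa=\alpha_2(1-1/\beta_1)\approx\tfrac12,\qquad \nu=L_++\kappa\approx\tfrac{13}2,\qquad \gamma=\alpha_1-\alpha_2\beta_2/\beta_1\approx\tfrac9{20}.$$

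On $\mathcal S$, define an amplitude $X=P+\kappa w$ and a ratio $r=\nu w/X$. Let $\mathcal S_0\subset\mathcal S$ be the set where foot 1 is at rest, $X>0$, and $r\in I:=[0.3,\,3.02]$.

**Lemma 3.** *Under the ZOD, every motion comes to rest or reaches $\mathcal S_0$ within time $C\Delta(0)$. The return map preserves $\mathcal S_0$ and acts on it by $r'=R(r)$ and $X'=H(r)X$, where*

$$\begin{gathered} v=\min(L_+r,\ \nu-\kappa r),\qquad w_0=(1-\beta_1)r+(2s-\beta_2)v,\qquad w'=\sqrt{w_0^2+4sgv^2},\\ H=1+\frac{\gamma g}{\nu}\Bigl[(c-7)v+\frac{4m_2^*v^2}{w_0+w'}\Bigr],\qquad R=\frac{w'}H. \end{gathered} \tag{6}$$

*The duration of a cycle from $\mathcal S_0$ lies between two positive constant multiples of $X$.*

On $\mathcal S_0$, the ratio $r$ is a monotone function of the impact angle used in [1]. Hence $R$ is the reduced map of [1] in a different coordinate, and the growth map of [1] is $G=HR/r$.

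### 4.2 Properties of the maps

Define the scaled logarithmic growth $\psi=\frac{\nu}{\gamma g}\log H$. By (6), on each side of $r=1$ the functions $R$ and $\psi$ converge in $C^1$, jointly in $(r,\theta)$, as $\varepsilon,g\to0$. Their limits are

$$R_0=(\tfrac23-2u)V-r,\qquad \psi_0=\frac{V^2}{R_0}-(7-c)V,\qquad V(r)=\min\bigl(6r,\tfrac{13-r}2\bigr). \tag{7}$$

At $u=0$ this is the skew tent map $R_0(r)=\min\bigl(3r,\frac{13-4r}3\bigr)$. Consequently,

$$R'\ge2.95\ \ (r<1),\qquad R'\le-1.32\ \ (r>1),\qquad |\partial_uR|\le12.5,\qquad|\partial_cR|\le\eta, \tag{8}$$

$$|\partial_r\psi|,\,|\partial_u\psi|\le B_0,\qquad \partial_c\psi\ge1.5. \tag{9}$$

Here $B_0$ is an absolute constant, and $\eta\to0$ as $\varepsilon,g\to0$.

Write $a_n=R^n(1)$ for the orbit of the turning point. The interval $J=[a_2,a_1]\approx[\frac13,3]$ satisfies $R(J)=J$ and $R^2(I)\subset J$.

**Example – short cycles.** The only fixed point in $I$ is $\bar r\approx\frac{13}7$, and $\psi(\bar r)\approx-\frac{156}7$. So the fixed-point test of [1] detects no instability.

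There is also a two-cycle near $\{\frac{13}{15},\frac{13}5\}$, with $G\approx3$ at its first point. A stable partition in the sense of [1] permits no such cycle, so the stability test does not apply either.

At $u=0$, the limit map has the three-cycle $\frac13\to1\to3\to\frac13$, on which $\psi_0$ sums to $13c$. This cycle passes through the turning point and disappears for $u>0$. The construction below starts from it.

## 5 Instability and stability conditions

### 5.1 An exact criterion

Let
$$S_n(r)=\sum_{i<n}\psi(R^i(r)),\qquad M_n=\max_JS_n.$$
The sequence $M_n$ is subadditive, so

$$\Lambda(\theta)=\lim_n M_n/n=\inf_n M_n/n$$

exists. We write $\Lambda_0$ for the same quantity for the limit maps (7).

**Lemma 4.** *There is a constant $K$, independent of $\varepsilon,g,\theta$, such that $S_n\le n\Lambda+K$ on $I$ for all $n$. The function $\Lambda$ is continuous and tends uniformly to $\Lambda_0$ as $\varepsilon,g\to0$. If $\Lambda>0$, there are a closed interval $A\subset[1.5,2]$ and an integer $n$ with $R^n(A)=J$ and $S_n\ge1$ on $A$.*

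An orbit segment that attains $M_n\ge n\Lambda$ is called *maximizing*. Applying the lemma to its initial and final parts shows that

$$\text{any }k\text{ consecutive terms of a maximizing segment sum to at least }k\Lambda-2K. \tag{10}$$

**Theorem 1.** *Consider the loads (3), with $\varepsilon$, $g$ and $U$ sufficiently small.*

*(a) Under the ZOD, the equilibrium is FTLS if and only if $\Lambda(\theta)<0$. If $\Lambda(\theta)>0$, it has a growing periodic chatter.*

*(b) Under the full nonlinear equations, it is FTLS if $\Lambda(\theta)<0$ and is not FTLS if $\Lambda(\theta)>0$.*

**Proof.** In $\mathcal S_0$, the amplitude after $n$ cycles is $X_n=X_0\exp(\gamma gS_n/\nu)$.

If $\Lambda<0$, Lemma 4 gives uniform geometric decay. The motion then reaches a double-contact state within time $CX_0$. Lemmas 2(c) and 3, together with (2), give FTLS.

If $\Lambda\ge0$, take a limit of the starting points of longer and longer maximizing segments. By (10), its orbit has $S_n\ge-2K$ for all $n$. The corresponding motion never stops, however small $X_0$ is.

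If $\Lambda>0$, the interval $A$ of Lemma 4 contains a fixed point of $R^n$, which gives a growing periodic chatter. Part (b) is proved in the Appendix. ∎

### 5.2 Dependence on the load

Since $\Lambda_0(0,0)\ge0$, we may shrink $U$ so that $\Lambda>-1$ and $\psi(\bar r)<-20$ on it. Put $B=45B_0$, and consider the parallel lines $c=b+2Bu$.

The next lemma implies that every surviving cycle grows faster as $u$ increases along such a line. Two orbit segments have the *same itinerary* if corresponding points lie on the same closed side of $1$.

**Lemma 5.** *Let $\theta=(u,c)$ and $\theta'=(u',c')$ with $c'\ge c$. Let $r_0,\dots,r_n$ and $r_0',\dots,r_n'$ be orbit segments in $I$ for these loads, with the same itinerary. Suppose that $r_n=r_n'$, or that both segments have period $n$. Then their sums of $\psi$ satisfy*

$$S_n'-S_n\ge n\bigl(c'-c-B|u'-u|\bigr).$$

Nevertheless, $\Lambda$ can decrease along these lines.

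**Lemma 6.** *Arbitrarily close to the origin there is a segment $c=b_0+2Bu$, with $0<u_1\le u\le u_2$, on which $\Lambda_0$ is positive at $u_1$ and negative at $u_2$.*

Fix such a segment sufficiently close to the origin. Fix also a small compact rectangle $\mathcal R\subset U\cap\{u>0\}$ that contains it in its interior. From now on, $\varepsilon$ and $g$ are small relative to these choices.

Call $\theta\in\mathcal R$ *regular* if $a_n(\theta)=\bar r(\theta)$ for some $n$. At a regular load, an orbit that passes close to the fold then spends a long time near the decaying fixed point. The fastest-growing orbits therefore avoid the fold, and they survive a small change of load.

**Lemma 7.**

*(a) Each regular point has a neighborhood in which*
$$\Lambda(\theta')-\Lambda(\theta)\ge c'-c-B|u'-u|\qquad\text{whenever }c'\ge c.$$

*(b) Regular points are dense on every segment of slope $2B$ in $\mathcal R$.*

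*(c) Every zero of $\Lambda$ in the interior of $\mathcal R$ is a limit of regular zeros.*

### 5.3 A Cantor set of stability transitions

**Theorem 2.** *For all sufficiently small $\varepsilon,g>0$, there are a straight segment $\Sigma$ of loads (3) and a Cantor set $\mathcal C\subset\Sigma$ with the following properties. Every equilibrium on $\Sigma$ is persistent and free of Painlevé paradoxes, and under the ZOD:*

*(i) Every neighborhood in $\Sigma$ of a point of $\mathcal C$ contains an interval of FTLS loads and an interval of loads with growing periodic chatter.*

*(ii) No load in $\mathcal C$ is FTLS. For all but countably many of these loads, every periodic chatter decays.*

*(iii) For every $N$, there is an interval of loads in $\Sigma$ with growing periodic chatter, for which every chatter of period at most $N$ decays.*

*Under the full nonlinear equations, the two intervals in (i) remain FTLS and not FTLS, respectively.*

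The idea is that every passage from instability to stability contains a passage in the opposite direction, after an arbitrarily small shift of the line.

**Proof.** Write $\Lambda^b(u)=\Lambda(u,b+2Bu)$. For a nondegenerate closed interval $\mathcal B$ of intercepts, call $[u',u'']\subset[u_1,u_2]$ *descending for $\mathcal B$* if
$$\Lambda^b(u')>0>\Lambda^b(u'')\qquad\text{for all }b\in\mathcal B.$$
By Lemmas 4 and 6, $[u_1,u_2]$ is descending for some $\mathcal B_0$ whose segments all lie in the interior of $\mathcal R$.

*Splitting step.* Let $[u',u'']$ be descending for $\mathcal B\subset\mathcal B_0$. By continuity and Lemma 7(c), there is a regular zero with $u^*\in(u',u'')$ and with intercept $b$ in the interior of $\mathcal B$. By Lemma 7(a), $\Lambda^b$ is strictly increasing near $u^*$. For small $h>0$, the disjoint intervals $[u',u^*-h]$ and $[u^*+h,u'']$ are therefore both descending for this $b$.

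By Lemma 7(a,b), $\Lambda^b$ is nonzero on a dense set. Cutting a descending interval at such a point in its middle third leaves one descending part. Both intervals can thus be made arbitrarily short. By continuity, they remain descending for a nondegenerate closed interval $\mathcal B'\subset\mathcal B$.

*Proof of (i).* Apply the splitting step to each interval of a generation in turn. This gives nested intervals $\mathcal B_k$, each with $2^k$ disjoint descending intervals of length below $2^{-k}$. Each of these contains two intervals of the next generation. Choose $b\in\bigcap_k\mathcal B_k$, and let $\Sigma$ be its segment. The intersection of the generations is a Cantor set $\mathcal C$.

Each point of $\mathcal C$ is a limit of points with $\Lambda>0$ and of points with $\Lambda<0$. Continuity and Theorem 1 now prove (i) and the final assertion.

*Proof of (ii).* On $\mathcal C$ we have $\Lambda=0$. So FTLS fails, and every periodic orbit of $R$ has a nonpositive sum. By Lemma 5, a given periodic itinerary has zero sum for at most one load on $\Sigma$. There are countably many such itineraries, so all periodic sums are negative outside a countable subset of $\mathcal C$. A periodic chatter that never enters $\mathcal S_0$ has finite duration by Lemma 3, and hence decays as well.

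*Proof of (iii).* Take a load in $\mathcal C$ at which all periodic sums are negative. By compactness of $I$, the sums of period at most $N$ remain negative in a neighborhood of this load. Apply (i) in that neighborhood. ∎

**Corollary.** *Under either the ZOD or the full equations, the FTLS loads on $\Sigma$ form a set with infinitely many connected components. This set is not semialgebraic. Nor is it defined by any first-order formula over the reals built from arithmetic, the exponential function, and analytic functions restricted to compact boxes.*

**Proof.** The first assertion follows from Theorem 2. Every subset of the line defined by such a formula is a finite union of points and intervals [20]. ∎

In particular, consider a stability certificate given by a fixed system of polynomial inequalities in the load and finitely many auxiliary unknowns. An example is a sums-of-squares program of fixed degree whose data are semialgebraic in the load. If the certificate is sound, it misses some stable loads on $\Sigma$.

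## 6 Conclusion

One hinge suffices to make the two-contact stability problem algebraically unsolvable. The reduction of [1] remains exact in our example, but no bound on the period of the cycles examined gives a complete test. The transitions accumulate among persistent equilibria with unique contact modes, so they are not caused by Painlevé paradoxes.

The result has several limitations. We give no numerical thresholds for $\varepsilon$ and $g$. The mass distribution is extreme, the friction coefficients are close to their Painlevé bounds, and the fine structure is unlikely to be measurable. Parts (ii) and (iii) of Theorem 2 are proved only under the ZOD. The theorem makes no claim about a single rigid body, and it does not assert algorithmic undecidability. A natural next question is whether a third contact, or nonzero restitution, produces the same behavior without a hinge.

## Appendix – Technical proofs

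### Proof of Lemma 1

To leading order in each entry,

$$W_{11}\sim\begin{pmatrix}1&-\frac6{11}\\-\frac6{11}&\varepsilon^{-2}\end{pmatrix},\quad W_{12}\sim\begin{pmatrix}-\frac1{10}&\frac{13}{110}\\0&\frac13\varepsilon^{-2}\end{pmatrix},\quad W_{22}\sim\begin{pmatrix}\frac1{10}&-\frac1{10}\\-\frac1{10}&\varepsilon^{-3}\end{pmatrix}.$$

In the limit, therefore,

$$\lambda_1=f_1^n-\tfrac6{11}f_1^t,\quad m_1=\tfrac1{10}f_1^n,\quad \lambda_2=\tfrac1{10}(f_2^n-f_2^t),\quad m_2=-\tfrac1{10}f_2^n+\tfrac{13}{110}f_2^t.$$

These changes of variables are invertible, and $\lambda_i>0$ for every nonzero force in the cone. Substituting $f_i^t=\pm\mu_if_i^n$ gives $\ell_\pm$ and $L_\pm$.

If $\dot z_i=0$, then $\sigma_i$ is the value of $m_i$ on the force $W_{ii}^{-1}(0,\dot x_i)^T$. This force has $\lambda_i=0$, and its tangential component has the sign of $\dot x_i$. On $\lambda_i=0$, the limits above give $m_1=\frac3{55}f_1^t$ and $m_2=\frac1{55}f_2^t$. This proves the sign rule.

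By (1), $\dot P$ depends only on $\mathbf f_1-\mathbf f_1^*$, and $\dot Q$ only on $\mathbf f_2-\mathbf f_2^*$. We have $W_{22}^{-1}W_{21}\mathbf f_1\to(-10m_1,0)$, so the linear part of $\dot P$ tends to $\lambda_1-m_1$.

Next, $f_2^t=55(\lambda_2+m_2)$ in the limit. The vector $W_{11}^{-1}W_{12}\mathbf f_2$ has limiting tangential component $f_2^t/3$. Its normal component thus tends to $m_2+\frac2{11}f_2^t=10\lambda_2+11m_2$. Hence the linear part of $\dot Q$ tends to $-2\lambda_2-\frac{11}{10}m_2$. ∎

### Proof of Lemma 2

*(a)* Here $\ddot z_2=g+\lambda_2>0$, so complementarity gives $\lambda_2=0$. Sustaining foot 2 alone would require $\lambda_2=-g<0$.

*(b)* Complementarity gives $\lambda_1=1$, and then $\dot\sigma_1=m_1-g-s$. Since $\ell_-<g+s<\ell_+$, slip decelerates, and sticking is the only consistent mode at $\sigma_1=0$.

*(c)* In a double-contact state, $\lambda_2=0$ would give $\lambda_1\ge1$ and $\ddot z_2<0$. Hence $\lambda_2>0$, so that $m_1=\lambda_2+g>0$ and $\lambda_1>0$. Both contacts are thus sustained. With $\ell=m_1/\lambda_1$ and $L=m_2/\lambda_2$,

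$$\lambda_1=\frac{1+gL}{1+\ell L},\qquad\lambda_2=\frac{\ell-g}{1+\ell L}.$$

Both are positive for all admissible $\ell$ and $L$, because $1+\ell_+L_-\approx\frac1{52}$. Furthermore,

$$\dot\sigma_1=\beta_1\lambda_2+\beta_2m_2-s\approx(2\ell-\tfrac{11}{10})\lambda_1+\tfrac{13}{60},\qquad \dot\sigma_2=p-(\alpha_1-\alpha_2\ell)\lambda_1 .$$

For $\ell=\ell_+$ we get $\dot\sigma_1>\frac15$. For $\ell=\ell_-$ we have $\lambda_1>\frac34$, so $\dot\sigma_1<-\frac12$. Foot 1 therefore sticks within time $5|\sigma_1|$ and cannot slip again. While it slips, $\dot\sigma_2$ is strictly increasing in $L$, so Coulomb's law determines $L$ uniquely.

Once foot 1 sticks, $\dot\sigma_1=0$. By the preceding signs, this equation has an admissible solution $\ell$ for each $L$. It gives

$$m_2=\frac{sL}{\beta_1+\beta_2L},\qquad\dot\sigma_2=\gamma(m_2-m_2^*),$$

with $\gamma=\alpha_1-\alpha_2\beta_2/\beta_1>0$. Thus $\dot\sigma_2$ is strictly increasing in $L$ and vanishes at the interior value $m_2^*/\lambda_2^*$. Again $L$ is unique. Foot 2 decelerates at a fixed rate and then sticks.

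This proves (c). Together, the three cases prove uniqueness and persistence.

*(d)* The impact gives

$$\dot z_1^+=\hat\lambda_1+\hat m_2,\qquad \dot z_2^+=-w+\hat\lambda_2-\hat m_1,\qquad P^+=P+\alpha_1\hat\lambda_1-\alpha_2\hat m_1 .$$

Since $\hat m_1\ge0$, we need $\hat\lambda_2>0$, and so $\dot z_2^+=0$.

Suppose $\hat\lambda_1>0$. Then $\dot z_1^+=0$ and $\hat m_2<0$. The friction law gives $\sigma_2^+\ge0$, that is, $P^+\le0$. As $\alpha_1>\alpha_2\ell_+$, this forces $P<0$.

Hence $P>0$ implies $\hat\lambda_1=0$ and $\hat\lambda_2=w$, and the friction law yields (5). If $P\le0$ and $\dot z_1^+>0$, then $\hat\lambda_1=0$ and $\sigma_2^+>0$. This would give $\dot z_1^+=L_-w<0$, a contradiction. ∎

### Proof of Lemma 3

*Reaching the section.* While foot 1 is free, foot 2 collides at most once, because $\ddot z_2=g>0$. So foot 1 lands within time $C\Delta(0)$. If foot 2 is closed at that instant, foot 1 may lift once more, but foot 2 is open when it next lands. By Lemma 2(b) and (2), the motion reaches $\mathcal S$ or a double-contact state within time $C\Delta(0)$.

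*One cycle.* Let $P>0$. Flight lasts $2v$ and ends with $\dot z_1=-v$, $z_2=2gv^2$ and $\dot z_2=2gv$. After the impact at foot 1, foot 2 approaches at speed at least $(\ell_--2g)v$. The support phase therefore lasts $\tau=O(g)v$.

Put $T=2v+\tau$, and let primes denote values at the next return. Over the cycle, the total impulses of $\lambda_2,m_2,\lambda_1,m_1$ are

$$w,\qquad v,\qquad v+\tau,\qquad w'+gT. \tag{11}$$

In particular $w'\le v$, and (4) gives

$$P'=P+(\tfrac13+o(1))v-w',\qquad Q'=Q-(2+o(1))w+(\tfrac23+o(1))v. \tag{12}$$

Call the cycle *backward*, *sticking* or *forward* according as $\sigma_1'=w'-Q'$ is negative, zero or positive. By Lemma 2(b), if $\sigma_1'\ne0$, foot 1 has slipped in that direction during its impact and throughout the support. Hence $w'/v\approx\frac9{10}$ in a backward cycle, and $w'/v\approx\frac9{170}$ in a forward cycle.

*Transient cycles.* From (5) we use only $v\le P$ and $v\le(6+o(1))w$. Let $P_0$ be the value of $P$ at the first crossing of $\mathcal S$.

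A backward cycle has $P'\le P-v/2$. An initial run of backward cycles therefore has $\sum v\le3P_0$. The next cycle has $v\le P_0$, and it ends with $\sigma_1\ge0$ and $P\le2P_0$.

Now consider any cycle that starts with $\sigma_1\ge0$, that is, $Q\le w$. By (12), $Q'\le(\frac12+o(1))v$, so the cycle is not backward. Two cases remain.

- If it is forward, the next value of $v$ is at most $v/3$.
- If it is sticking, then $w'\le(\frac12+o(1))v$ and $P'\ge(\frac56-o(1))v$. It follows that $X'>0$ and $r'\le3+o(1)$.

Thus $\sum v\le CP_0$ over all these cycles. Within time $CP_0$, the motion reaches either a double-contact state, possibly through a Zeno point, or a state of $\mathcal S$ with $\sigma_1=0$, $X>0$ and $r\le3.02$.

*The invariant set.* At a state of the latter kind, rescale so that $X=\nu$. Then $Q=w=r$, and $v$ is as in (6). At the end of the flight, $Q=w_0$.

The impact at foot 1 sticks if the required impulse $\hat m_1=w_0+2gv$ is admissible. Since $\frac16-o(1)\le w/v\le0.606$ and $w_0/v\approx\frac23-w/v$, the ratio $\hat m_1/v$ lies in $[0.06,0.51]\subset(\ell_-,\ell_+)$. So foot 1 sticks.

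During the support phase $\ddot z_2=-s$. This gives $w'$ as in (6), and $\tau=4gv^2/(w_0+w')$. Put
$$Y=v+\tau-\lambda_1^*T=(c-7)gv+m_2^*\tau.$$
From (3), (11) and Lemma 1,

$$P'-P=\alpha_1Y-\alpha_2(w'-\lambda_2^*T),\qquad w'-w=-\beta_1(w-\lambda_2^*T)+\beta_2Y.$$

Eliminating $\lambda_2^*T$ gives $X'-X=\gamma Y$, which proves (6).

By (7), $R$ maps $I$ into its interior. If $r<0.3$, then $R(r)\ge2r$ and $H=1+O(r)$. Such an orbit enters $I$ within time $CX$, while $X$ changes by a bounded factor. Finally, $T/X$ is bounded above and away from zero on $I$. ∎

### Proof of Lemma 4

By (8), $R$ multiplies the length of an interval $A\subset J$ by at least $1.3$ if $1$ is not interior to $A$. Otherwise the factor is at least
$$(1/2.9+1/1.3)^{-1}>0.89.$$
If both $A$ and $R(A)$ contain $1$, then $R(A)\supset[1,a_1]$ and $R^2(A)=J$. Since $0.89\cdot1.3>1.07^2$, it follows that

$$|R^k(A)|\ge\min\{|J|,\ 0.8\cdot1.07^k|A|\}. \tag{13}$$

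In particular, there is an absolute $N_0$ such that $R^{N_0}(A)=J$ whenever $|A|\ge\frac12$.

Given $r\in J$ and $n$, enlarge $\{r\}$ continuously to a closed interval $A\subset J$ with $|R^n(A)|=1$. By (13), $|R^i(A)|\le1.25\cdot1.07^{\,i-n}$ for $i\le n$. By (9), $S_n$ then varies on $A$ by at most an absolute constant.

Some closed interval $A'\subset[1.5,2]$ is mapped onto $A$ by $R^{N_0}$. Hence, for an absolute constant $K_1$,

$$R^{n+2N_0}(A')=J,\qquad S_{n+2N_0}\ge S_n(r)-K_1\ \text{ on }A'. \tag{14}$$

The interval $A'$ contains a point of period $n+2N_0$, whose sum is at most $(n+2N_0)\Lambda$. So $S_n\le n\Lambda+K$ on $J$. Since $R^2(I)\subset J$, the bound holds on $I$ after enlarging $K$.

We now have $|M_n/n-\Lambda|\le K/n$, also for the limit maps. Each $M_n$ is continuous in all parameters, which proves the continuity and convergence claims. If $\Lambda>0$, apply (14) to a sufficiently long maximizing segment. ∎

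### Proof of Lemma 5

Put $e=13|u'-u|+\eta|c'-c|$. By (8),

$$1.3\,|r_i'-r_i|\le|r_{i+1}'-r_{i+1}|+e. \tag{15}$$

Under either hypothesis, this gives $|r_i'-r_i|\le e/0.3$ for all $i$. By (9), each term of $S_n'-S_n$ is at least

$$1.5(c'-c)-B_0|u'-u|-B_0e/0.3.$$

For $\eta\le0.15/B_0$, this is at least $c'-c-45B_0|u'-u|$. ∎

### Proof of Lemma 6

At $\theta=0$, direct substitution in (7) gives, for $\frac13\le r\le3$,

$$\psi_0(r)=15\bigl(r-R_0(r)\bigr)-\Phi(r),\qquad \Phi(r)=\frac{507\,(r-1)_+(3-r)}{4\,(13-4r)}\ge0. \tag{16}$$

For small $u>0$, we have $J\subset[\frac13,3]$ and $a_3=1+14u+O(u^2)$. On $J$, the identity (16) remains valid for the maps at $\theta$, with the same $\Phi$, up to an error $O(u+|c|)$.

Consider an orbit segment in $J$ that avoids $[1.01,2.99]$. Points below $1$ are mapped above $1$. A point of $[1,1.01)$ is mapped above $2.98$, and therefore above $2.99$. A point above $2.99$ is mapped in two steps into $(1,1.05)$, and therefore into $(1,1.01)$.

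After at most three steps, the segment thus visits points $1+y$ with $0\le y<0.01$ at every third step. The three slopes between visits have product close to $\frac{16}3$, so successive values satisfy

$$y'\ge a_3-1+5y\ge u+5y.$$

The segment therefore has length $O(\log(1/u))$.

On $[1.01,2.99]$, the function $\Phi$ has a positive lower bound. The first term in (16) telescopes along orbits. Hence, for an absolute constant $C$,

$$\Lambda_0(u,c)\le C(u+|c|)-\frac1{C\log(1/u)}.$$

Choose a small $u_2>0$ and put $b_0=u_2$. This bound makes $\Lambda_0$ negative on the line at $u=u_2$. At $u=0$, the three-cycle gives $\Lambda_0\ge13b_0/3>0$. By continuity, $\Lambda_0$ is still positive at some $u_1\in(0,u_2)$. ∎

### Proof of Lemma 7

*(a)* At a regular point, $S_k(1)-k\Lambda\to-\infty$, because $\psi(\bar r)<\Lambda$. By continuity, there are $k$ and $0<\delta<0.01$ such that
$$S_k(r)<k\Lambda-2K\qquad\text{for }|r-1|\le\delta$$
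at all nearby loads.

For such a load $\theta$, take a maximizing segment of length $n+k$. By (10), its points $r_0,\dots,r_n$ are farther than $\delta$ from $1$. They lie in $J$, so they are also farther than $\delta$ from the ends of $I$.

Shrink the neighborhood so that $e/0.3<\delta$ in (15) for any two of its loads. Put $r_n'=r_n$, and take successive preimages for $\theta'$ along the same itinerary. Inductively, (8) and (15) show that these preimages exist within distance $e/0.3$ of the $r_i$. Lemmas 4 and 5, with (10), give

$$n\Lambda(\theta')+K\ge S_n'\ge n\Lambda(\theta)-2K+n\bigl(c'-c-B|u'-u|\bigr).$$

Divide by $n$ and let $n\to\infty$.

*(b)* For the limit maps, as $u\to0^+$, the derivatives $\partial_ua_1,\dots,\partial_ua_6$ tend to

$$-12,\quad 6,\quad 14,\quad -\tfrac{92}3,\quad \tfrac{278}9,\quad \tfrac{266}3 .$$

Let $D$ denote $\partial_u$ or $\partial_u+2B\partial_c$. Since $\mathcal R$ is close to the origin and $\varepsilon,g$ are small, on $\mathcal R$ we have $a_1,\dots,a_5\ne1$, $|Da_6|>80$ and $|DR|\le13$.

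Put $\Pi_n=\prod_{i=6}^{n-1}R'(a_i)$. As long as the orbit avoids $1$, the chain rule gives

$$Da_n=\Pi_n\Bigl(Da_6+\sum_{i=6}^{n-1}\frac{(DR)(a_i)}{\Pi_{i+1}}\Bigr).$$

The sum has modulus at most $13/0.3$. The same formula holds for $\partial_c$. Thus, for an absolute constant $C$,

$$|Da_n|\ge36|\Pi_n|,\qquad|\partial_ca_n|\le C\eta|\Pi_n|,\qquad|\Pi_n|\ge1.3^{\,n-6}. \tag{17}$$

By induction, each $a_n$ is piecewise strictly monotone along a segment of slope $2B$. For large $n$, (8) and (17) show that $|Da_{n+1}/Da_n|$ is at least $2.9$ where $a_n<1$, and at least $1.3$ where $a_n>1$.

In any given subsegment, take a large $n$ and a piece $E_n$ in whose interior $a_1,\dots,a_{n-1}$ avoid $1$. If $a_n=1$ inside $E_n$, cut there and keep the part on which $a_{n+1}$ has the longer image. Otherwise keep all of $E_n$. Call the result $E_{n+1}$, and repeat.

The length of $a_n(E_n)$ is multiplied by at least $0.89$ at a cut, and by at least $1.3$ otherwise. These lengths are bounded, so cuts must occur at two consecutive steps, say $n$ and $n+1$. Then $a_{n+1}$ takes both the value $a_1>\bar r$ and the value $1<\bar r$ on $E_{n+1}$. This piece therefore contains a regular point.

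*(c)* Fix $n\ge6$ and consider the closed set $\{a_n=\bar r\}$ in $\mathcal R$. On it, the turning orbit never returns to $1$. Also $|\partial_u\bar r|<6$ and $|\partial_c\bar r|\le\eta$ by (8). By (17) and the implicit function theorem, the set is locally a graph $u=u(c)$, of slope at most $1/(2B)$ in modulus when $\eta$ is small. Since the set is closed, each such graph continues to the boundary of $\mathcal R$.

Every point of the graph is regular, so by (a), $\Lambda$ increases along it at rate at least $\frac12$ in $c$. By (b) and continuity, there are regular points arbitrarily close to a given zero, with arbitrarily small $|\Lambda|$. Following the graph through such a point, we reach a regular zero after changing $c$ by at most $2|\Lambda|$. ∎

### Proof of Theorem 1(b)

Fix $\varepsilon,g,\theta$, and keep the constant linear definitions of $\lambda_i,m_i,P,Q$. The cones and the sign rule of Lemma 1 are then unchanged, and (2) holds locally.

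While $\Delta\le\delta$, the full equations give (4) with errors at most $\zeta(1+\lambda_1+\lambda_2)$. The impact equations have errors at most $\zeta(\hat\lambda_1+\hat\lambda_2)$. Here $\zeta\to0$ as $\delta\to0$, and we take $\zeta\ll g$. The inequalities that prove Lemma 2(a–c) are strict, so the same contacts are sustained and the same slips decelerate.

An impact on $\mathcal S$ either produces a double-contact state or has $v=\dot z_1^+>0$. In the second case $\hat\lambda_1=0$, and the friction law gives

$$v\le P^+=P+O(\zeta)w,\qquad v\le(L_++O(\zeta))w,$$

with equality in one of them. Record $P$ just after each such impact. Since $w'\le v$, the relations (12) remain valid, and so does the transient argument in the proof of Lemma 3.

When $\sigma_1=0$, $X>0$ and $r\le3.02$, the speeds $v$ and $w$ are comparable. Foot 1 sticks with a strict margin, and the collisions are transversal. The return map is therefore continuous there, and

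$$r'=R(r)+O(\zeta)r,\qquad X'/X=H(r)+O(\zeta)r. \tag{18}$$

As before, $r$ enters $I$ within time $CX$ and stays there.

If $\Lambda<0$, Lemma 4 gives an $n$ with $S_n\le-1$ on $I$. For small $\zeta$, (18) shows that $X$ decreases by a fixed factor every $n$ cycles. So the motion lasts at most $C\Delta(0)$ while $\Delta\le\delta$. By (2), it cannot leave this region if $\Delta(0)$ is small enough. This proves FTLS.

If $\Lambda>0$, take $A$ and $n$ from Lemma 4, and suppose that FTLS holds. Then all motions from sufficiently small initial states keep $\Delta\le\delta$. Choose a path of such states in $\mathcal S_0$ whose $r$-values run through $A$.

By (18), $n$ cycles map this path to one whose $r$-values cover $[1.5,2]\supset A$. They also multiply $X$ by at least a fixed factor greater than one. Restrict to a subpath whose image runs through $A$, and repeat. The nested compact subpaths have a common initial state, along whose motion $X\to\infty$. This is a contradiction. ∎
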